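# The Randomness Complexity of Anonymous Communication against a Random Eavesdropper

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random bits are needed to hide a sender in Zheng's distributed OR model of low-latency anonymous communication. The $n$ nodes share no keys, and a passive, computationally unbounded adversary taps each link independently with probability $p$.

For fixed $p$ and large $n$, leaking at most $\varepsilon\le 1/n$ bits takes $\Theta(n\log(1/\varepsilon))$ random bits on every connected network, provided that $\varepsilon$ is at least twice the least leakage the network permits. The lower bound allows any amount of communication and any number of rounds. On large complete networks we also find the dependence on $p$. The cost is $\Theta(p^2\log(1/p)\cdot n\log(1/\varepsilon))$ when $n^{-1/4}\le p\le 1/36$ and $\max\{\log n,C/p\}\le\log(1/\varepsilon)\le pn$, where $C$ is a constant. With $r\le n$ random bits in expectation, every error-free algorithm leaks at least $p\log(n/(r+1))-O(\log\log n)$ bits, and for fixed $p$ this is attained on the complete network.

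The same method shows that computing parity with statistical privacy $\varepsilon$, against a static passive coalition of a fixed fraction of the parties, takes $\Theta(n\min\{n,\log(1/\varepsilon)\})$ random bits for large $n$ and small $\varepsilon$.

## 1 Introduction

An anonymous communication system delivers a message while hiding who sent it. Zheng [1] proposed to study the limits of such systems through a distributed OR computation in which one node holds a 1 and an eavesdropper tries to find that node. If each link is tapped with probability $p$, Zheng proved that every deterministic algorithm on $n$ nodes leaks at least $p\log n$ bits. For randomized algorithms, the bound in [1] applies only when the tapped links disconnect the network. The attempt there to relate leakage to the entropy of the traffic ends at an open question on sharing a one-bit secret.

Later lower bounds for anonymity mostly concern bandwidth and latency [2, 3]. Randomness has been studied in the form of keys distributed beforehand [4, 5]. The closest results on randomness generated by the nodes themselves come from secure computation. For parity with perfect privacy against $k$ parties, $O(k^2\log(n/k))$ random bits suffice [6] and $\Omega(k^2)$ are necessary [7]. For long inputs the optimal cost per input bit is $k(n-1)/(n-k)$ [8], which is only $O(n)$ at $k=n/2$. In neither setting do we know of an earlier lower bound that grows as the product of $n$ and a statistical security parameter.

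### 1.1 Modeling

**Randomness as the Resource.** We keep the model of [1] and count the random bits read by all nodes together. Communication is free, so the nodes may distribute, stretch and reuse these bits in any way. Our lower bounds use only the entropy of the traffic. They therefore also bound the sum of the entropies of the links, which is the cost considered in [1, Section 4.2].

**Threat Model.** The adversary is external, passive and static. The algorithm may depend on the graph and on $p$, but it does not know which links are tapped. Internal adversaries are treated in Section 4.4.

### 1.2 Contribution

Our main lower bound is Theorem 3.4. On every graph, an algorithm with $r$ random bits and error probability at most $1/3$ leaks at least
$$\exp\left(-O\left(\frac1p+\frac{r+\log n}{n\,p^2\log(2/p)}\right)\right)$$
bits. Thus, for fixed $p$, leakage $2^{-L}$ requires $\Omega(L)$ random bits *per node* once $L$ is large, however those bits are reused.

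This bound is tight in two senses. For fixed $p$ and large $n$, Corollary 4.2 shows that leakage $\varepsilon\le1/n$ costs $\Theta(n\log(1/\varepsilon))$ on every graph where leakage $\varepsilon/2$ is possible at all. On the complete graph, in the range given in the abstract, Theorem 4.6 shows that the factor $p^2\log(1/p)$ is also correct.

Theorem 3.2 extends Zheng's $p\log n$ bound to error-free algorithms with few random bits, at a loss of $p\log(r+1)+O(\log\log n)$. Corollary 4.4 then gives the trade-off on the complete graph for fixed $p$ and all $0\le r\le n^2$. Leakage falls logarithmically until $r$ reaches $n$, and exponentially afterwards.

Finally, Corollary 4.7 answers Zheng's secret sharing question, up to constants, when half of the shares are observed. Theorem 4.8 extends the lower bound of [7] to statistical privacy for coalitions of linear size, and is tight for parity.

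The lower bounds split the tapped links into two samples. If the traffic has low entropy, the first sample predicts the histories of all but a few links at a typical node. The second sample is used to test those few unpredictable links.

## 2 Preliminaries

### 2.1 Computational Model

**Basic Concept.** The underlying graph $G=(V,E)$ is simple and connected, has $n\ge4$ nodes, and is known to all of them. Nodes exchange messages from a countable alphabet in a bounded number of synchronous rounds. Local computation is unrestricted. Each node $v$ has an input bit $I(v)$ and its own independent sequence of fair random bits.

An *OR algorithm* makes a fixed target $t$ output $\bigvee_v I(v)$. It is error-free unless we say otherwise. Other target sets are served by broadcasting the result [1, Theorem 3.1].

The *history* $X_e$ lists the messages on the edge $e$, including empty ones. We write $X_F=(X_e:e\in F)$ and $X=X_E$. The set of edges at $v$ is $\partial v$.

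**Definition 2.1 (Randomness Complexity).** $\rho(\Pi)$ is the maximum, over inputs, of the expected total number of random bits that the algorithm $\Pi$ reads.

On every input, $\mathrm H(X)\le\rho(\Pi)$. Conversely, one node can sample a distribution of entropy $h$ with at most $h+2$ bits in expectation [9].

**Conventions.** Logarithms are binary, and $\Delta$ is total variation distance. A *$\theta$-sample* of a finite set contains each element independently with probability $\theta$, independently of the execution. Constants are absolute unless a subscript shows a dependence. We use the Chernoff bound in the following form: a sum of independent $[0,1]$-valued variables with mean at most $R/6$ reaches $R$ with probability at most $2^{-R}$.

The next lemma is the cut-and-paste argument of [10].

**Lemma 2.2.** *Let $v\ne t$. Consider two inputs for $v$, labeled $a\in\{0,1\}$, and two possibly random inputs for the other nodes, labeled $b\in\{0,1\}$. Let $\pi_{ab}$ be the law of $X_{\partial v}$. If the probability that $t$ outputs 1 differs by at least $1/3$ between $(a,b)=(0,0)$ and $(1,0)$, then $\Delta(\pi_{01},\pi_{10})\ge1/36$.*

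*Proof.* The event $X_{\partial v}=\tau$ is the intersection of a condition on the input and coins of $v$ and a condition on those of the other nodes. Hence $\pi_{ab}(\tau)=\alpha_a(\tau)\beta_b(\tau)$, and the law of the output given $\tau$ depends only on $b$. It follows that $\Delta(\pi_{00},\pi_{10})\ge1/3$.

Put $\mathrm B(P,Q)=\sum_\tau\sqrt{P(\tau)Q(\tau)}$, and recall that $1-\Delta\le \mathrm B\le\sqrt{1-\Delta^2}$. Since $\sqrt{\beta_0\beta_1}\le(\beta_0+\beta_1)/2$,
$$\mathrm B(\pi_{01},\pi_{10})\le\frac{\mathrm B(\pi_{00},\pi_{10})+\mathrm B(\pi_{01},\pi_{11})}2\le\frac{\sqrt8/3+1}{2}<1-\frac1{36}.\qquad\square$$

### 2.2 Threat Model and Anonymity Metric

The *initiator* $\mathbf I$ is a uniformly random node. It has input 1, and all other nodes have input 0. The adversary sees $X_F$ for a set $F$ of edges.

**Definition 2.3 (Anonymity Leakage [1]).** $\Phi(F)=\mathrm I(\mathbf I;X_F)$. For $0<p<1$, $\Phi_p(\Pi)$ is the expectation of $\Phi(F)$ over a $p$-sample $F$ of $E$.

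Let $\chi_G(F)$ be the entropy of the component of $G-F$ that contains $\mathbf I$. Let $\chi_p(G)$ be its expectation over a $p$-sample.

**Theorem 2.4 ([1, Corollaries 3.3 and 3.4]).** *For an error-free OR algorithm, if $F$ separates $u$ from $v$, then no value of $X_F$ is possible under both initiators $u$ and $v$. Consequently $X_F$ determines the initiator's component, and $\Phi(F)\ge\chi_G(F)$.*

The formula displayed in [1, Corollary 3.4] has $\log n-\chi_G(F)$ in place of $\chi_G(F)$. Its proof gives the statement above.

## 3 Lower Bound of Anonymity Leakage

If $\delta+\theta\le p$, an adversary with a $p$-sample can draw inside it a $\delta$-sample and an independent $\theta$-sample. It therefore suffices to bound the information in two such samples.

### 3.1 Sublinear Case

We begin with a form of the pinning argument used in coding theory and statistical inference [11].

**Lemma 3.1.** *Let $Y=(Y_1,\dots,Y_N)$ be discrete, and let $A$ be a $\delta$-sample of $[N]$. Then*
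$$\sum_i \mathrm H(Y_i\mid A,Y_A)\le\sum_i\mathrm H(Y_i\mid A\setminus\{i\},Y_{A\setminus\{i\}})\le\frac{\mathrm H(Y)}\delta .$$

*Proof.* Put $A_i=A\cap[i-1]$. By the chain rule,
$$\mathrm H(Y)\ge\mathrm H(Y_A\mid A)=\delta\sum_i\mathrm H(Y_i\mid A_i,Y_{A_i}).$$
Further conditioning cannot increase entropy. $\square$

**Theorem 3.2.** *On every graph, an error-free OR algorithm with $\rho(\Pi)\le r$ satisfies*
$$\Phi_p(\Pi)\ge p\log\frac n{r+1}-2p\log\log n-5 .$$

*Proof.* Put $h=r+\log n$, so that $\mathrm H(X)\le h$, and put $\delta=p/\log n$. Let $F_1$ be a $\delta$-sample of $E$, and let $F_2$ be an independent $(p-\delta)$-sample. Write $O=(F_1,X_{F_1})$.

Let $z_e$ be a most likely value of $X_e$ given $O$, and let $D=\{e:X_e\ne z_e\}$. A variable whose most likely value has probability $1-q$ has entropy at least $-\log(1-q)\ge q$. So Lemma 3.1 gives $\mathrm E|D|\le h/\delta$.

Call $v$ a *suspect* if $z_{\partial v}$ is a possible value of $X_{\partial v}$ under initiator $v$. By Theorem 2.4, a suspect that is not the initiator is incident to an edge of $D$. By definition, an initiator that is not a suspect is also incident to an edge of $D$.

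Let $S$ consist of the suspects and the endpoints of $D\cap F_2$. The adversary can compute $S$, and $|S|\le2|D|+1$. Given $(\mathbf I,X,F_1)$, the initiator belongs to $S$ with probability at least $p-\delta$.

Give every node weight $1/(2n)$, and add $1/(2|S|)$ to the weight of each member of $S$. The weights sum to at most 1. Gibbs' inequality, followed by Jensen's inequality, gives
$$\begin{aligned}\Phi_p(\Pi)&\ge\mathrm E\log\big(n\cdot\mathrm{weight}(\mathbf I)\big)\\&\ge(p-\delta)\,\mathrm E\log\left(1+\frac n{2|D|+1}\right)-1\\&\ge(p-\delta)\log\frac{\delta n}{3h}-1 .\end{aligned}$$
The last logarithm is at most $\log n$, so the right-hand side is at least $p\log(\delta n/(3h))-2$. To finish, use $h\le(r+1)\log n$ and $p\log(3/p)\le3$. $\square$

### 3.2 General Case

When $r>n$, every node may have unpredictable edges, and the list $S$ is useless. The next lemma shows that a few unpredictable coordinates still cannot hide a distinction well. It does not depend on the number of coordinates or on their alphabet, and it restricts only one of the two distributions.

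**Lemma 3.3.** *Let $(O,Y)$ and $(O',Y')$ be discrete, where $Y$ and $Y'$ have $N$ coordinates. Suppose that*
$$\Delta(Y,Y')\ge\frac1{50}\qquad\text{and}\qquad\sum_i\mathrm H(Y_i\mid O)\le w .$$
*If $B$ is an independent $\theta$-sample of $[N]$ with $0<\theta\le1/2$, then*
$$\Delta\big((O,B,Y_B),(O',B,Y'_B)\big)\ge\exp\left(-O\left(\frac1\theta+\frac w{\theta\log(1/\theta)}\right)\right).$$

*Proof.* Choose $\mathcal A$ with $\Pr(Y\in\mathcal A)-\Pr(Y'\in\mathcal A)\ge1/50$. Call $o$ *good* if $\Pr(O=o)>0$ and $\sum_i\mathrm H(Y_i\mid O=o)\le200w$. Then $O$ is good except with probability at most $1/200$.

Fix a good $o$. Let $z_i$ be a most likely value of $Y_i$ given $o$, and put $q_i=\Pr(Y_i\ne z_i\mid O=o)$. The entropy of $Y_i$ given $o$ is at least $q_i$, and also at least $q_i\log(1/q_i)$. For $J=\{i:q_i>\sqrt\theta\}$ we therefore have
$$|J|\le\frac{200w}{\sqrt\theta},\qquad\sum_{i\notin J}q_i\le\frac{400w}{\log(1/\theta)}.$$
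Put $W=\lfloor 80000w/\log(1/\theta)\rfloor+1$. Given $o$, the probability that $Y$ differs from $z$ in more than $W$ places outside $J$ is at most $1/200$.

For each value $y_J$, apply Theorem A.1 of the appendix to the coordinates outside $J$ and to the section of $\mathcal A$ at $y_J$. Call the resulting function $\psi_{o,y_J}$. Define
$$\Psi(o,B,y_B)=\theta^{-|J|}\,\psi_{o,y_J}(B\setminus J,\,y_{B\setminus J})$$
when $o$ is good and $J\subseteq B$, and let $\Psi=0$ otherwise.

The event $J\subseteq B$ has probability $\theta^{|J|}$ and is independent of $B\setminus J$. So for every $(o,y)$, the mean of $\Psi$ over $B$ is within $10^{-3}$ of the indicator of the following event: $o$ is good, $y\in\mathcal A$, and $y$ differs from $z$ in at most $W$ places outside $J$. Consequently
$$\mathrm E\,\Psi(O,B,Y_B)-\mathrm E\,\Psi(O',B,Y'_B)\ge\frac1{50}-\frac2{200}-\frac2{1000}=\frac1{125}.$$
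The left-hand side is at most $2\sup|\Psi|$ times the distance we want to bound. Finally, $\sqrt\theta\log^2(1/\theta)$ is bounded, so
$$\ln\sup|\Psi|\le|J|\ln\frac1\theta+O\left(\frac W\theta\right)=O\left(\frac1\theta+\frac w{\theta\log(1/\theta)}\right).\qquad\square$$

**Theorem 3.4.** *On every graph, an OR algorithm with $\rho(\Pi)\le r$ and error probability at most $1/3$ on each input satisfies*
$$\Phi_p(\Pi)\ge\exp\left(-O\left(\frac1p+\frac{r+\log n}{n\,p^2\log(2/p)}\right)\right).$$

*Proof.* Let $F_1,F_2$ be independent $(p/2)$-samples of $E$. Put $O=(F_1,X_{F_1})$ and $h=r+\log n$. By Lemma 3.1,
$$\sum_v\sum_{e\in\partial v}\mathrm H(X_e\mid O)\le\frac{4h}p .$$
Hence at least $n/2-1\ge n/4$ nodes $v\ne t$ have inner sum at most $w=8h/(pn)$. Fix such a node.

Apply Lemma 2.2 with $a=I(v)$. For $b=0$ all other inputs are 0, and for $b=1$ one uniformly random other node has input 1. The law of $X_{\partial v}$ given $\mathbf I=v$ is $\pi_{10}$. Its unconditional law is $\frac1n\pi_{10}+(1-\frac1n)\pi_{01}$. These two laws have distance at least $\frac34\cdot\frac1{36}>\frac1{50}$.

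Let $P$ be the law of $(O,F_2,X_{F_2})$, and let $P_v$ be its law given $\mathbf I=v$. Lemma 3.3, with $\theta=p/2$ and $B=F_2\cap\partial v$, gives
$$\Delta(P,P_v)\ge\exp\left(-O\left(\frac1p+\frac h{np^2\log(2/p)}\right)\right).$$
Now $\Phi_p(\Pi)\ge\frac1n\sum_v\mathrm{KL}(P_v\|P)$. Pinsker's inequality, applied to the chosen nodes, completes the proof. $\square$

## 4 Trade-off between Anonymity and Randomness Complexity

Let $r^*(G,p,\varepsilon)$ be the infimum of $\rho(\Pi)$ over error-free OR algorithms on $G$ with $\Phi_p(\Pi)\le\varepsilon$.

### 4.1 Arbitrary Graphs

For the upper bound we run a version of Chaum's dining cryptographers protocol [12] on a sparse subgraph. We use two known facts about a $d$-edge-connected graph on $\nu\ge2$ nodes:

- It has a $d$-edge-connected spanning subgraph with at most $d(\nu-1)$ edges [13].
- For each integer $j\ge1$, it has at most $\nu^{2j}$ cuts of size at most $jd$ [14].

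**Theorem 4.1.** *For every $G$ and $0<\varepsilon\le1/n$, there is an error-free OR algorithm with*
$$\Phi_p(\Pi)\le\chi_p(G)+\varepsilon,\qquad\rho(\Pi)\le2n\left\lceil\frac{7\log(1/\varepsilon)}{\log(1/p)}\right\rceil .$$

*Proof.* Let $G'$ be a connected spanning subgraph, with a spanning tree rooted at $t$. Send a fresh random bit on each non-tree edge of $G'$. Then, from the leaves upward, each node sends its parent the XOR of its input and the bits on its other edges of $G'$. The root learns the parity of the inputs and broadcasts it. If the parity is 1, so is the OR. Otherwise the nodes compute the OR by an ordinary convergecast. This second step never occurs with a single initiator.

With initiator $v$, the edge bits are uniform among the vectors in $\mathbb F_2^{E(G')}$ with boundary $v+t$. If a path in $G'-F$ joins $u$ to $v$, adding this path maps the vectors for $u$ bijectively to those for $v$ and changes nothing on $F$. Thus the law of $X_F$ depends only on the initiator's component in $G'-F$, and $\Phi(F)\le\chi_{G'}(F)$.

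It remains to choose $G'$. Let $d=\lceil7\log(1/\varepsilon)/\log(1/p)\rceil$. Starting from $G$, whenever a component has a cut with fewer than $d$ edges, delete these edges and put them in $G'$. This happens at most $n-1$ times. Each remaining component is a single node or is $d$-edge-connected. Add to $G'$ a sparse $d$-edge-connected spanning subgraph of each component of the second kind. Then $|E(G')|\le2dn$.

If all these subgraphs stay connected after $F$ is removed, then $G'-F$ and $G-F$ have the same components. Grouping their cuts by size in $[jd,(j+1)d)$, we see that this fails with probability at most
$$\sum_{j\ge1}n^{2j+2}p^{jd}\le\sum_{j\ge1}(n^4\varepsilon^7)^j\le2\varepsilon^3 .$$
Leakage never exceeds $\log n$, and $2\varepsilon^3\log n\le\varepsilon$. $\square$

With $G'=G$, the same algorithm attains Theorem 2.4 for every $F$. So $\chi_p(G)$ is exactly the least leakage possible on $G$.

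**Corollary 4.2.** *Fix $0<p<1$, and let $n$ be sufficiently large in terms of $p$. For every $G$ and every $\varepsilon$ with $2\chi_p(G)\le\varepsilon\le1/n$,*
$$r^*(G,p,\varepsilon)=\Theta_p\big(n\log(1/\varepsilon)\big).$$

*Proof.* For the upper bound, apply Theorem 4.1 with $\varepsilon/2$. For the lower bound, Theorem 3.4 gives $\log(1/\varepsilon)=O_p(1+r/n)$, and $\log(1/\varepsilon)\ge\log n$ is large. $\square$

### 4.2 Complete Graphs with Fixed $p$

On $K_n$ we use the following three-round algorithm. For each $v\ne t$, number the nodes other than $v$ and $t$ as $u_{v,1},\dots,u_{v,n-2}$.

> **Algorithm: Relayed Masks**
> 1. Node $t$ draws an array of bits $\xi=(\xi_{v,i})$ and sends $\xi_{v,i}$ to $u_{v,i}$.
> 2. Node $u_{v,i}$ forwards $\xi_{v,i}$ to $v$.
> 3. Node $v$ sends $I(v)\oplus\bigoplus_i\xi_{v,i}$ to $t$, which removes the masks and outputs the OR.

The algorithm is error-free for every distribution of $\xi$. Call position $(v,i)$ *exposed* if one of the two edges carrying $\xi_{v,i}$ is tapped. For fixed $v$, these events are independent of each other and of the event $vt\in F$. Each has probability $\gamma=1-(1-p)^2$. The adversary sees exactly the exposed bits and the third-round messages on tapped edges.

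**Theorem 4.3.** *For every integer $d$, there is a distribution of $\xi$ for which*
$$\rho(\Pi)\le n(|d|+4)2^{\min\{d,0\}}+2,$$
$$\Phi_p(\Pi)\le p\left(\max\{-d,0\}+\frac{\gamma^{\max\{d,0\}}}{1-\gamma}\right)+n\gamma^{n-2}\log n .$$

*Proof.* Let the bits $\xi_{v,i}$ be independent, with means $\beta_i=\min\{1/2,2^{d-i}\}$. A bit of mean $2^{-k}$ has entropy at most $(k+2)2^{-k}$. Summing these entropies, and sampling the whole array as in [9], gives the bound on $\rho$.

Except with probability at most $n\gamma^{n-2}$, every $v\ne t$ has an unexposed position. Fix such an $F$. Let $P_v$ be the law of $X_F$ with initiator $v$, and let $P_0$ be its law on the all-zero input. Then
$$\Phi(F)\le\frac1n\sum_v\mathrm{KL}(P_v\|P_0).$$
The term for $v$ vanishes if $v=t$ or $vt\notin F$.

Otherwise, let $j$ be the first unexposed position of $v$. The XOR of the unexposed bits of $v$ has some mean $\beta\in[\beta_j,1/2]$ and is independent of all other bits of $\xi$. Hence
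$$\mathrm{KL}(P_v\|P_0)=(1-2\beta)\log\frac{1-\beta}\beta\le\max\{j-d,0\}.$$
The first unexposed position equals $j$ with probability $\gamma^{j-1}(1-\gamma)$. Take expectations, and bound the leakage by $\log n$ on the exceptional event. $\square$

**Corollary 4.4.** *Fix $0<p<1$. Let $\lambda(r)$ be the infimum of $\Phi_p(\Pi)$ over error-free OR algorithms on $K_n$ with $\rho(\Pi)\le r$.*

a) *For $0\le r\le n$, we have $\lambda(r)=p\log\frac n{r+1}\pm O_p(\log\log n)$.*

b) *For $n\le r\le n^2$, we have $e^{-C_pr/n}\le\lambda(r)\le C_pe^{-c_pr/n}$, where $c_p,C_p>0$.*

*Proof.* The lower bounds are Theorems 3.2 and 3.4.

For a) with $r\ge4$, use Theorem 4.3 with $d=-\lceil\log(n/r)+\log\log n+4\rceil$. It gives $\rho\le r/2+2\le r$. For $r<4$, take $\xi=0$. Each input bit has entropy at most $\log(en)/n$, so the leakage is at most $p\log(en)$.

For b), take $d=\lfloor r/n\rfloor-5$ if $r\ge5n$, and $d=-5$ otherwise. $\square$

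### 4.3 Complete Graphs with Small $p$

To match the factor $p^2\log(1/p)$ we save randomness twice. First we make the masks sparse. Then we replace their distribution by a short list that imitates only the part the adversary sees.

The sparse distribution is a variant of Špalek's dual polynomial for OR [15], read as a secret sharing scheme in the manner of [16]. The second step is the random coding argument for channel resolvability [17].

**Lemma 4.5.** *For every integer $m\ge3$, there is a random vector in $\{0,1\}^{m^2}$ such that each coordinate has mean at most $7/m^2$, and the parity of the vector is uniform given any $m$ coordinates.*

*Proof.* Let $U=\{2,3\}\cup\{i^2:0\le i\le m\}$. For $j\in U$ put
$$\mu(j)=\frac{(m!)^2}{\prod_{j'\in U\setminus\{j\}}|j-j'|}.$$
Consecutive elements of $U$ have opposite parity. The divided difference formula therefore gives
$$\sum_{j\in U}(-1)^j\mu(j)P(j)=0\tag{1}$$
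for every polynomial $P$ of degree at most $m$.

Draw $j$ with probability proportional to $\mu(j)$, and then a uniform vector of weight $j$. The probability of any given pattern on $m$ coordinates is a polynomial in $j$ of degree at most $m$. So (1) proves the claim about parity.

We have $\mu(0)=1/6$, so the total mass is at least $1/3$ by (1). For $i\ge3$,
$$\mu(i^2)=\frac{2(m!)^2}{(m-i)!\,(m+i)!\,(i^2-2)(i^2-3)}\le\frac2{(i^2-2)(i^2-3)}.$$
The expected weight is thus at most
$$4+3\sum_{i=3}^m(i^2-4)\mu(i^2)\le4+3\sum_{i\ge3}\frac2{i(i-1)}=7 .$$
All coordinates have the same mean by symmetry. $\square$

**Theorem 4.6.** *There is a constant $C$ such that, if $n\ge C$, $\;n^{-1/4}\le p\le1/36$ and $\max\{\log n,C/p\}\le\log(1/\varepsilon)\le pn$, then*
$$r^*(K_n,p,\varepsilon)=\Theta\big(p^2\log(1/p)\cdot n\log(1/\varepsilon)\big).$$

*Proof.* Write $L=\log(1/\varepsilon)$. For large $C$, Theorem 3.4 gives $r+\log n=\Omega(np^2L\log(1/p))$. Since $\log n\le L$ and $np^2\ge\sqrt n$, the lower bound follows.

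For the upper bound, put $m=\lfloor1/(12p)\rfloor$ and $k=\lceil4L/m\rceil$. Then $m\ge3$, $m=\Theta(1/p)$, $4L\le km\le5L$ and $km^2\le n-2$.

*The ideal array.* Use the first $km^2$ positions of each $v$ in Relayed Masks, and omit the others. Fill them with $k$ blocks from Lemma 4.5, with all blocks of all nodes independent.

Call $F$ *good* if every $v$ has fewer than $km$ exposed positions and fewer than $6pn$ edges at $t$ are tapped. Since $\gamma\le2p$,
$$\binom{km^2}{km}\gamma^{km}\le(em\gamma)^{km}\le2^{-km}.$$
With the Chernoff bound, this shows that $F$ is good except with probability at most $n2^{-km}+2^{-6pn}\le2n\varepsilon^4$.

For good $F$, every $v$ has a block with fewer than $m$ exposed positions. Given all exposed bits, the masks $\bigoplus_i\xi_{v,i}$ are then independent and uniform. So under the ideal array, the law of $X_F$ does not depend on the input.

*The observed part has few likely values.* Fix a good $F$. Let $Z_F(\xi)$ consist of the exposed bits and the masks of those $v$ with $vt\in F$. Together with the input, it determines $X_F$.

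There are at most $nkm$ exposed bits, and their sum has mean at most $7nk/m$. Put $a=42nk/m$. The blocks are independent, and each contributes at most $m^2$ to the sum. As $m^4\le n$, the sum exceeds $a$ with probability at most
$$2^{-a/m^2}\le2^{-km}\le\varepsilon^4 .$$
Outside this event, the number of possible values of $Z_F$ is at most
$$2^{6pn}\sum_{i\le a}\binom{nkm}i\le2^{6pn}\,m^{2a}\,(1+m^{-2})^{nkm}=:2^s .$$
Since $pL\ge1$, we have $s=O(np^2L\log(1/p))$.

*The short list.* Put $r=\lceil s+8L\rceil$, which is also $O(np^2L\log(1/p))$. Draw a list of $2^r$ independent ideal arrays. Let $\Delta_F$ be the distance between the law of $Z_F$ on a uniform member of the list and its ideal law.

The empirical frequency of a value of probability $q$ has expected error at most $\sqrt{q/2^r}$. By the Cauchy–Schwarz inequality, every good $F$ satisfies
$$\mathrm E\,\Delta_F\le\tfrac12\sqrt{2^{s-r}}+\varepsilon^4\le2\varepsilon^4 .$$
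Fix a list with $\mathrm E_F[\Delta_F\mathbf 1\{F\text{ good}\}]\le2\varepsilon^4$. Node $t$ chooses a uniform member of this list, using $r$ bits.

For good $F$, let $P_v$ be the law of $X_F$ with initiator $v$, and let $\bar P$ be the average of these laws. Each $P_v$ is within $\Delta_F$ of one common law, so $\|P_v-\bar P\|_1\le4\Delta_F$. Also $|P_v-\bar P|\le n\bar P$ pointwise. Hence
$$\mathrm{KL}(P_v\|\bar P)\le(\log e)\sum\frac{(P_v-\bar P)^2}{\bar P}\le6n\Delta_F .$$
Altogether $\Phi_p(\Pi)\le12n\varepsilon^4+2n\varepsilon^4\log n\le\varepsilon$. $\square$

### 4.4 Secret Sharing and Internal Adversaries

Zheng [1, Section 4.2] asks how much entropy the shares of a one-bit secret must have. When half of the shares are observed, the bound obtained there is $\sum_i\mathrm H(Y_i)\ge2$, even at zero leakage.

**Corollary 4.7.** *Let $N$ be even. Suppose that $Y_1,\dots,Y_N$ determine a uniform secret bit, and that a uniformly random set of $N/2$ shares has expected mutual information at most $\varepsilon\le1/2$ with it. Then*
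$$\sum_i\mathrm H(Y_i)\ge\mathrm H(Y)=\Omega\big(\min\{N,\log(1/\varepsilon)\}\big),$$
*and this order is optimal for both quantities.*

*Proof.* Given secret 0, the entropy of $Y$ is at most $2\mathrm H(Y)$. Apply Lemmas 3.1 and 3.3 with two independent $(1/8)$-samples. Together the samples distinguish the two secrets with advantage $\exp(-O(1+\mathrm H(Y)))$.

Except with probability at most $e^{-N/8}$, their union has size at most $N/2$ and can be drawn inside a random half. By Pinsker's inequality, the advantage is therefore at most $\sqrt{2\varepsilon}+e^{-N/8}$. Since $\mathrm H(Y)\ge1$, the bound follows.

For optimality, XOR-share the secret among $\min\{N,\lceil\log(1/\varepsilon)\rceil\}$ positions and leave the other shares empty. $\square$

Now let $n$ parties on $K_n$ compute $f:\{0,1\}^n\to\{0,1\}$, with output at $t$. Call a protocol *$(\alpha,\varepsilon)$-private* if the following holds for every set $K$ of at most $\alpha n$ parties: whenever two inputs agree on $K$ and have the same value of $f$, the two laws of the view of $K$ are within distance $\varepsilon$.

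Write $x^v$ for $x$ with coordinate $v$ flipped. A coordinate $v$ is *sensitive* at $x$ if $f(x^v)\ne f(x)$.

**Theorem 4.8.** *Fix $0<\alpha<1$, and let $s$ and $1/\varepsilon$ be sufficiently large in terms of $\alpha$. Suppose that $f$ has $s$ sensitive coordinates at some input. Every $(\alpha,\varepsilon)$-private protocol for $f$ with error probability at most $1/3$ has*
$$\rho(\Pi)=\Omega_\alpha\big(s\min\{s,\log(1/\varepsilon)\}\big).$$
*For parity, the optimal randomness complexity is $\Theta_\alpha(n\min\{n,\log(1/\varepsilon)\})$.*

*Proof.* Let $x$ be such an input, and fix a sensitive coordinate $u$. Put $r=\rho(\Pi)$ and $\theta=\alpha/4$, and run the protocol on $x^u$.

Apply Lemma 3.1 to $(X_{\partial v}:v\ne u)$. It gives a sensitive $v\notin\{u,t\}$ with
$$\mathrm H(X_{\partial v}\mid O_1)\le\frac r{\theta(s-2)},$$
where $O_1$ consists of a $\theta$-sample $A_1$ of $V\setminus\{u,v\}$ and the histories of all edges touching it.

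Apply the lemma again, conditionally on $O_1$, to the edges at $v$. This gives
$$\sum_{e\in\partial v}\mathrm H(X_e\mid O)\le\frac r{\theta^2(s-2)},$$
where $O$ adds to $O_1$ a $\theta$-sample $A_2$ of $V\setminus\{v\}$ and the histories between $v$ and $A_2$.

Let $B$ be a further $\theta$-sample of $V\setminus\{v\}$. Apply Lemma 2.2, with $a$ and $b$ indicating flips of $v$ and $u$, and then Lemma 3.3. They show that $O$, $B$ and the histories between $v$ and $B$ distinguish $x^u$ from $x^v$ with advantage at least $\exp(-O_\alpha(1+r/s))$.

We now bound this advantage from above. Put $K=(A_1\cup A_2\cup B)\setminus\{u\}$. Parties belong to $K$ independently, each with probability at most $3\alpha/4$. So except with probability $e^{-\Omega_\alpha(s)}$, we have $|K|\le\alpha n-1$ and some sensitive $w$ lies outside $K\cup\{u,v\}$.

Every observed edge touches $K$ or is the edge $uv$. The observation is thus visible to $K\cup\{v\}$, whose views on $x^u$ and $x^w$ are $\varepsilon$-close. It is also visible to $K\cup\{u\}$, whose views on $x^w$ and $x^v$ are $\varepsilon$-close. Therefore
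$$\exp\big(-O_\alpha(1+r/s)\big)\le2\varepsilon+e^{-\Omega_\alpha(s)},$$
which proves the lower bound.

For parity, let $t$ choose and announce $\ell=\lceil\log(1/\varepsilon)/\log(1/\alpha)\rceil$ independent uniform dealers. If $\ell\ge n$, use all parties instead. Each dealer distributes a uniform even-weight vector in $\mathbb F_2^n$, one coordinate to each party. Each party then sends $t$ the XOR of its input and the bits dealt to it.

A fixed coalition misses some dealer except with probability at most $\varepsilon$. In that case the final messages of the parties outside the coalition are uniform subject to their sum, so only the parity is revealed. The cost is $O(n\min\{n,\ell\})$ bits. $\square$

## 5 Discussion

### 5.1 Tightness of the Bounds

We have not determined the leading constants in Corollary 4.2 and Theorem 4.6, or the $\log\log n$ term in Corollary 4.4. For $\varepsilon>1/n$, our matching upper bounds cover only the complete graph. The dependence on $p$ remains open for $p<n^{-1/4}$ and for $p$ tending to 1. Theorem 4.8 does not settle coalitions of size $o(n)$.

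### 5.2 Other Issues

**Other Users' Traffic.** Theorems 3.2 and 3.4 use $r$ only through $\mathrm H(X\mid\mathbf I)\le r$. Unrelated messages that the nodes generate independently can be counted as part of their random inputs. Such traffic therefore helps the initiator no more than these bounds allow for its entropy.

**Limitation of the Model.** The absence of shared keys matters. On $K_n$, one secret key bit between $t$ and each other node gives zero leakage with $n-1$ bits. The extra factor $\log(1/\varepsilon)$ is the cost of creating the masks over tapped links. Our lower bounds also let the adversary read message contents and compute without limit, so they do not apply to computational security or to the binary filter of [1].

## A Appendix

Bounded estimators that undo random erasures appear in lossy population recovery [18]. The idea of interpolating on light inputs and damping heavy ones with Chebyshev polynomials appears in Sherstov's extension theorem [19]. We combine the two to obtain a bound independent of the dimension.

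**Theorem A.1.** *Let $z\in\Sigma^N$, $\mathcal A\subseteq\Sigma^N$ and $0<\theta\le1$, and let $W\ge1$ be an integer. Write $D(y)=\{i:y_i\ne z_i\}$. There is a function $\psi$ with $|\psi|\le e^{O(W/\theta)}$ such that, for every $y\in\Sigma^N$ and a $\theta$-sample $B$ of $[N]$,*
$$\Big|\,\mathrm E\,\psi(B,y_B)-\mathbf 1\{y\in\mathcal A,\ |D(y)|\le W\}\Big|\le10^{-3}.$$

*Proof.* We first build an exponential sum that is 1 at $j=0$ and very small at all positive integers. Put
$$a=\frac\theta{4W},\qquad M=\left\lceil\frac{6400}\theta\right\rceil,\qquad b=\frac\theta{8WM}.$$
Let $T_M$ be the Chebyshev polynomial of degree $M$, and define
$$g(j)=\prod_{i=1}^W\frac{e^{-aj}-e^{-ai}}{1-e^{-ai}},\qquad R(x)=\frac{x\,(1-T_M(x))}{M^2(1-x)},$$
$$q(j)=(1-\theta/2)^j\,g(j)\,R(e^{-bj})^{2W}.$$
Here $R$ is a polynomial of degree $M$, and $R(1)=T_M'(1)/M^2=1$. Thus $q(0)=1$ and $q(1)=\dots=q(W)=0$.

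We have $1-e^{-ai}\ge ai/2$ for $i\le W$. For $j>W$, it follows that
$$|g(j)|\le\frac{(2j)^W}{W!}\le\left(\frac{2ej}W\right)^W .$$
Also
$$0\le R(e^{-bj})\le\frac2{M^2(e^{bj}-1)}\le\frac W{400j}.$$
Together these give
$$\left(\frac{2ej}W\right)^W|q(j)|\le\left(\frac e{200}\right)^{2W}\qquad(j>W).\tag{2}$$

Next expand $q(j)=\sum_l c_l\,x_l^{\,j}$. Each base is $x_l=(1-\theta/2)e^{-\sigma}$ with $0\le\sigma\le aW+2WbM=\theta/2$. Hence $x_l=1-\theta+\theta u_l$ for some $u_l\in[0,1/2]$.

The absolute values of the coefficients of $g$ sum to at most $\prod_{i\le W}4/(ai)\le(16e/\theta)^W$. Those of $T_M$ sum to at most $3^M$, by the Chebyshev recurrence. The $M$ coefficients of $(1-T_M(x))/(1-x)$ are partial sums of the coefficients of $1-T_M$, so those of $R$ have absolute sum at most $4^M$. Therefore
$$\sum_l|c_l|\le(16e/\theta)^W16^{MW}=e^{O(W/\theta)}.$$

For $S\subseteq D(y)$, let $y^S$ agree with $y$ on $S$ and with $z$ elsewhere. With the convention $0^0=1$, define
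$$\psi(B,y_B)=\sum_{\substack{S\subseteq D(y)\cap B\\|S|\le W}}\mathbf 1\{y^S\in\mathcal A\}\;\theta^{-|S|}\sum_l c_l\,u_l^{\,|D(y)\cap B|-|S|}.$$
This depends only on $B$ and $y_B$. Put $\nu=|D(y)\cap B|$. There are at most $2^\nu$ sets $S$, and each contributes at most $2^{-\nu}(2/\theta)^W\sum_l|c_l|$ in absolute value. So $|\psi|\le e^{O(W/\theta)}$.

Taking the expectation coordinate by coordinate gives
$$\mathrm E\,\psi(B,y_B)=\sum_{\substack{S\subseteq D(y)\\|S|\le W}}\mathbf 1\{y^S\in\mathcal A\}\;q\big(|D(y)|-|S|\big).$$
The term $S=D(y)$ is present exactly when $|D(y)|\le W$, and it equals the desired indicator. Every other nonzero term has $j=|D(y)|-|S|>W$. For each size $|S|\le W$, the number of such terms is at most $\binom{2j}W\le(2ej/W)^W$. By (2), their total absolute value is at most
$$(W+1)\left(\frac e{200}\right)^{2W}<10^{-3}.\qquad\square$$
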